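# Geodesic Averaging and the Sample Complexity of Clustering in Curved Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well $k$ cluster centers can be learned from $n$ samples in a metric space of curvature at most one, with no bound on the dimension and no lower bound on the curvature. The worst-case excess risk depends on the radius $\rho$ of a ball containing the data. It is of exact order $\sqrt{k\log k/n}$ for $\rho<\pi/2$. It is of order $(k/n)^{1/3}$, up to logarithms, for $\rho=\pi/2$. It is bounded away from zero for $\rho>\pi/2$. In particular, the optimal Hilbert-space rate for $k$-means holds in every Hadamard space, although uniform convergence can fail there. The upper bounds cover every monotone Lipschitz function of the distances to the centers, and they improve the known rate for $k$-median even in Euclidean space. The estimator replaces each empirical center by a short streaming geodesic average of sample points.

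## 1 Introduction

We consider center-based clustering of data in a curved metric space. Examples include covariance matrices with the affine-invariant metric, hyperbolic embeddings, phylogenetic trees (Billera et al., 2001), directions and subspaces.

For $k$-means in a Hilbert ball, the statistical problem has recently been solved: the minimax excess risk is of order $\sqrt{k\log k/n}$. In spaces of curvature bounded above, dimension-free rates are well understood for a single center, where they follow from convexity and stability.

Several centers in a curved space present two obstacles. The objective is not convex, so the arguments for one center do not apply. Nor does the empirical risk converge uniformly. Even in nonpositive curvature, a point can be close to the whole sample and far from most of the population (Section 6.2). This leaves the following question: *Does an upper curvature bound suffice for clustering at the Euclidean rate, and on how large a region?*

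Our main contributions are:

- An estimator with excess risk $O(\sqrt{k\log k/n})$ on any ball of radius less than $\pi/2$ in a CAT(1) space, for any monotone Lipschitz clustering loss. By scaling, this covers bounded data in every separable Hadamard space.
- A matching lower bound for $k$-means, $k$-median and all higher powers of the distance. It already holds in two-dimensional complexes of nonpositive curvature.
- A proof that $\pi/2$ is the exact threshold. At this radius the optimal exponent drops from $1/2$ to $1/3$, and beyond it no uniform rate exists.

### 1.1 Related Work

**Clustering in Hilbert Space:** Bartlett et al. (1998) proved a lower bound of order $\sqrt{k/n}$ for high-dimensional $k$-means. The dimension-free upper bound $k/\sqrt n$ of Biau et al. (2008) was improved by Fefferman et al. (2016) and by Appert and Catoni (2021). Cohen-Addad et al. (2025) then obtained $\sqrt{k\log k/n}$, and the preprint *Optimal Rates for Learning $k$-Means* shows that this is optimal. For $k$-median and other powers, the best bound we know is $\sqrt{k\log^4 n/n}$ (Bucarelli et al., 2023).

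**Statistics in Curved Spaces:** Consistency of $k$-means is known in general metric settings (Jaffe, 2022). For one center, Sturm (2003), Escande (2023) and Brunel and Serres (2024) give dimension-free rates in nonpositive curvature. Schötz (2026) covers positive upper bounds on the full range $\rho<\pi/2$. The potential in our Lemma 6 is a form of the function Kendall (1991) used to study convexity on the hemisphere.

**Averaging and Compression:** The streaming geodesic average with weights $1/t$ is the inductive mean of Sturm (2003), which Tripuraneni et al. (2018) apply to stochastic gradient iterates. We use this recursion with other weights. We choose the points to average as in the perceptron (Novikoff, 1962) and in algorithms for smallest enclosing balls (Bădoiu and Clarkson, 2003; Arnaudon and Nielsen, 2013). Our analysis combines chaining with sample compression (Littlestone and Warmuth, 1986) in a variance-sensitive form (Maurer and Pontil, 2009).

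**Lower Bounds:** One of our constructions uses random hypergraphs in the manner of Erdős and Hajnal (1966). Its factor $\log k$ arises as it does for unions of $k$ concepts (Eisenstat and Angluin, 2007). Another indexes observations by random subsets of a code, a device of Feldman (2016). Learning without uniform convergence is familiar from stochastic convex optimization (Shalev-Shwartz et al., 2009).

## 2 Results

Let $(\mathcal M,d)$ be a CAT(1) space, and let $B$ be the closed ball of radius $\rho$ about a point $o$. We observe $X_1,\dots,X_n$ drawn from a distribution $P$ on $B$, and write $P_n$ for the empirical measure. A codebook $C=(c_1,\dots,c_k)\in\mathcal M^k$, with $k\ge2$, has loss and excess risk
$$
f_C(x)=\varphi\big(d(x,c_1),\dots,d(x,c_k)\big),\qquad \mathcal E(C)=Pf_C-\inf_{C'\in\mathcal M^k}Pf_{C'}.
$$
Here $\varphi$ is monotone and Lipschitz. The formal assumptions are in Section 4.

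For $\eta>0$, the *$\eta$-average* of a list $(x_0,\dots,x_t)$ is the point $y_t$ defined by
$$
y_0=x_0,\qquad y_i=\text{the point of the geodesic }[y_{i-1},x_i]\text{ at distance }\min\{\eta/2,\,d(y_{i-1},x_i)\}\text{ from }y_{i-1}. \tag{1}
$$
To *average toward a target $c$ over a finite list $A$*, start at the first point of $A$. While some $x\in A$ satisfies $d(x,y_t)>d(x,c)+\eta$, append the first such $x$ and apply (1). The target decides which points are appended, but the result is a function of those points alone.

Call $c$ *$\eta$-improvable on $A$* if some $b\in B$ satisfies $d(x,b)\le d(x,c)-\eta$ for all $x\in A$.

For $\rho<\pi/2$, put
$$
q=\cos\rho,\qquad \varepsilon=\sqrt{\frac{k\log k}{qn}}.
$$
If $\varepsilon>1/2$, our estimator $\widetilde C$ is $(o,\dots,o)$. Otherwise let $\eta$ be the power of two in $[\varepsilon,2\varepsilon)$ and proceed in three steps.

1. Choose $\widehat C\in B^k$ whose empirical risk is within $\eta^2$ of the infimum.
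2. While a center of $\widehat C$ is $\eta$-improvable on the sample, replace it by an improvement.
3. Average toward each center of $\widehat C$ over the sample. The $k$ resulting points form $\widetilde C$.

**Theorem 1.** *Let Assumptions 1–3 hold with $\rho<\pi/2$. There is an absolute constant $K$ such that*
$$
\mathbb E\,\mathcal E(\widetilde C)\le K\log^2(e/q)\sqrt{\frac{k\log k}{qn}}.
$$

Define the worst-case minimax risk
$$
\mathfrak R(\rho,k,n)=\sup_{\mathcal M,o,\varphi}\ \inf_{\widehat C}\ \sup_P\ \mathbb E\,\mathcal E(\widehat C).
$$
The suprema are subject to Assumptions 1–3, and the infimum is over all estimators, possibly randomized.

**Theorem 2.** *Let $k\ge2$ and $n\ge1$. The following hold with constants depending only on $\rho$.*

*(i) If $0<\rho<\pi/2$, then $\mathfrak R(\rho,k,n)\asymp\min\{1,\sqrt{k\log k/n}\}$.*

*(ii) If $\rho=\pi/2$, then $\min\{1,(k/n)^{1/3}\}\lesssim\mathfrak R(\rho,k,n)\lesssim\log^2(en)\,(k\log k/n)^{1/3}$.*

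*(iii) If $\rho>\pi/2$, then $\mathfrak R(\rho,k,n)\gtrsim1$.*

*Each lower bound holds for every fixed admissible loss $f_C(x)=\min_jh(d(x,c_j))$ such that $h$ has a positive derivative on $(0,\min\{2\rho,\pi\})$. The constant then depends also on $h$.*

Three points help to interpret these statements.

- After normalization, the last part of Theorem 2 applies to $k$-means, to $k$-median and to the cosine loss.
- The lower bounds concern the worst space in the class. The hard space in (i) is a two-dimensional Hadamard space that does not depend on $n$. Those in (ii) and (iii) are singular spaces that grow with $n$. We do not claim a transition on the round sphere.
- Step 1 is computationally hard in general. Proposition 4 gives a guarantee for the output of Lloyd's algorithm.

## 3 Preliminaries

A metric space is CAT(1) if points at distance less than $\pi$ are joined by geodesics, and triangles of perimeter less than $2\pi$ are at least as thin as their comparison triangles on the unit sphere. These geodesics are unique and vary continuously with their endpoints. A Hadamard space is a complete CAT(0) space, defined by comparison with the plane. It is CAT(1) after any rescaling.

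Write $\bar d=\min\{d,\pi\}$. The upper bounds use curvature through a single inequality. If $\gamma$ is a unit-speed geodesic of length $\ell\in(0,\pi)$, then for every $z$ and every $t\in[0,\ell]$,
$$
\cos\bar d(z,\gamma(t))\ge\frac{\sin(\ell-t)}{\sin\ell}\cos\bar d(z,\gamma(0))+\frac{\sin t}{\sin\ell}\cos\bar d(z,\gamma(\ell)). \tag{2}
$$
Appendix C.1 verifies (2) for triangles of any perimeter. The two coefficients are nonnegative and their sum is at least one. Taking $z=o$ therefore shows that $B$ is convex when $\rho<\pi/2$.

The lower bounds use four constructions (Bridson and Haefliger, 1999, II.1.15, II.3.14, II.3.15 and II.11.1). Different components of a space are placed at distance $\pi$, and all distances are truncated at $\pi$ when we do so.

- A finite metric graph with no cycle shorter than $2\pi$ is CAT(1).
- The Euclidean cone over a CAT(1) space is CAT(0). Its metric is $d((t,u),(t',u'))^2=t^2+t'^2-2tt'\cos\bar d(u,u')$.
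- The spherical join $Y*Y'$ of CAT(1) spaces is CAT(1). Its points are triples $(\theta,u,v)\in[0,\pi/2]\times Y\times Y'$, and
$$\cos d\big((\theta,u,v),(\theta',u',v')\big)=\cos\theta\cos\theta'\cos\bar d(u,u')+\sin\theta\sin\theta'\cos\bar d(v,v').$$
- Gluing two CAT(1) spaces along isometric complete convex subsets gives a CAT(1) space.

## 4 Assumptions

### 4.1 Assumptions on $\mathcal M$

**Assumption 1.** *The space $\mathcal M$ is separable and CAT(1).*

Any positive upper bound $\kappa$ reduces to this case on multiplying distances by $\sqrt\kappa$. This includes complete Riemannian manifolds with sectional curvature at most $\kappa$ and injectivity radius at least $\pi/\sqrt\kappa$. Separability is used only for measurability.

### 4.2 Assumptions on the loss

**Assumption 2.** *The function $\varphi:[0,\infty)^k\to\mathbb R$ is continuous and nondecreasing in each coordinate. On $[0,2\rho]^k$ it is $1$-Lipschitz for the maximum norm.*

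Up to a constant factor, this covers $\min_jt_j^p$ for $p\ge1$, Huber and truncated losses, and the soft $k$-means loss $-\log\sum_je^{-t_j^2}$. Convexity is not required.

### 4.3 Assumptions on the data

**Assumption 3.** *The observations are independent with common law $P$, and $P(B)=1$. The ball $B$ is known.*

## 5 Proof Sketch

We describe the main steps here. Complete proofs are in Appendices B and C.

### 5.1 From centers to averages

- Every center can be moved into $B$ without increasing its distance to any point of $B$ (Lemma 5).
- Averaging toward a target stops after about $1/(q\eta)$ steps (Lemma 6). The usual perceptron bound would be $1/\eta^2$. The gain comes from a contraction of the potential $(1-\cos d(y_t,c))/\cos d(y_t,o)$.
- If the target is not $\eta$-improvable, the average lies within $4\sqrt{\eta/q}$ of it (Lemma 7).

### 5.2 Chaining the averages

Fix $q$, and average toward $\widehat C$ at each dyadic tolerance $\eta$. Averaging raises the loss by at most $\eta$ at each sample point. Since $\widehat C$ is nearly optimal, it cannot lower the mean loss by much. The change in loss therefore has empirical $L^1$ norm $O(\eta)$. Its supremum norm is $O(\sqrt\eta)$, so its empirical second moment is $O(\eta^{3/2})$.

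The averages use about $k/\eta$ observations. One level of the chain thus contributes about $\eta^{1/4}\sqrt{k/n}$, and these terms are summable.

Naming an observation would still cost $\log n$. To reduce this to $\log k$, the analysis builds the coarse levels from a random subsample of size polynomial in $k/\eta$. A center may be improvable on that subsample. In that case we can replace it with no increase in loss outside a small exceptional set, and the second-moment bound survives (Lemma 9).

### 5.3 Lower bounds

For $\rho\le\pi/2$ we put the data on the rim of a cone, arranged so that one center must be spent at the apex (Lemma 10).

For $\rho<\pi/2$, each other center serves one hyperedge of about $\log k$ points. All matchings are equally good until the weights are perturbed. A good learner must then estimate about $k\log k$ signs.

For $\rho=\pi/2$, the bulk of the data creates $2^s$ tied optima, each with gain about $s^{-1/2}$. Rare observations of total mass about $s^{-1/2}$ favor one of them, and each such observation reveals at most one bit. Finding the best optimum takes about $s^{3/2}$ samples per center.

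For $\rho>\pi/2$, a bipartite metric graph can encode an arbitrary hidden subset.

## 6 Applications

### 6.1 Application to Hadamard Spaces

**Proposition 3.** *Let $P$ be supported in a known ball of radius $r$ in a separable Hadamard space, and let $f_C(x)=\min_jd(x,c_j)^p$ with $p\ge1$. There is an estimator whose expected excess risk is at most*
$$K\,p\,(2r)^p\sqrt{k\log k/n},$$
*where $K$ is an absolute constant. For each fixed $p$, this dependence on $k$ and $n\ge k\log k$ is optimal over the class of Hadamard spaces.*

The bound applies to hyperbolic spaces, positive-definite matrices and tree spaces, uniformly in their dimension and curvature. For Euclidean $k$-median it replaces the factor $\log^2n$ of Bucarelli et al. (2023) by $\sqrt{\log k}$.

### 6.2 Lloyd's Algorithm

In a Hadamard space, the difference $Pf_C-P_nf_C$ can be of constant order for some codebook, however large $n$ is (Appendix D). This does not happen for the codebooks produced by the usual algorithms.

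**Proposition 4.** *Let Assumptions 1–3 hold with $\rho<\pi/2$. Let $\mathcal U\subset B^k$ consist of the codebooks in which no center is $\eta$-improvable on the sample for any $\eta>0$. Then, for an absolute constant $K$,*
$$
\mathbb E\sup_{C\in\mathcal U}(Pf_C-P_nf_C)\le\frac{K\log^2(en)}{q}\sqrt{\frac kn}.
$$

A Fréchet mean or median of a nonempty subset of the sample cannot be improved. Proposition 4 therefore covers Lloyd's algorithm after any centering step with nonempty cells, whatever the initialization.

## 7 Conclusions

An upper curvature bound gives the Hilbert-space clustering rate on every ball smaller than a hemisphere. In the worst case it gives that rate on no larger ball. We have not determined the logarithmic factors at the critical radius. We also do not know whether the factor $\sqrt{\log k}$ is necessary for Euclidean $k$-median, or whether Theorem 1 holds without the final averaging step.

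## References

- G. Appert and O. Catoni. New bounds for $k$-means and information $k$-means. arXiv:2101.05728, 2021.
- M. Arnaudon and F. Nielsen. On approximating the Riemannian 1-center. *Computational Geometry*, 2013.
- M. Bădoiu and K. Clarkson. Smaller core-sets for balls. *SODA*, 2003.
- P. Bartlett, T. Linder and G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Trans. Inf. Theory*, 1998.
- G. Biau, L. Devroye and G. Lugosi. On the performance of clustering in Hilbert spaces. *IEEE Trans. Inf. Theory*, 2008.
- L. Billera, S. Holmes and K. Vogtmann. Geometry of the space of phylogenetic trees. *Adv. Appl. Math.*, 2001.
- M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
- V.-E. Brunel and J. Serres. Concentration of empirical barycenters in metric spaces. *ALT*, 2024.
- M. Bucarelli, M. Larsen, C. Schwiegelshohn and M. Toftrup. On generalization bounds for projective clustering. arXiv:2310.09127, 2023.
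- V. Cohen-Addad, S. Lattanzi and C. Schwiegelshohn. Almost optimal PAC learning for $k$-means. *STOC*, 2025.
- D. Eisenstat and D. Angluin. The VC dimension of $k$-fold union. *Inf. Process. Lett.*, 2007.
- P. Erdős and A. Hajnal. On chromatic number of graphs and set-systems. *Acta Math. Acad. Sci. Hungar.*, 1966.
- P. Escande. On the concentration of the minimizers of empirical risks. arXiv:2304.00809, 2023.
- C. Fefferman, S. Mitter and H. Narayanan. Testing the manifold hypothesis. *J. Amer. Math. Soc.*, 2016.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- A. Q. Jaffe. Asymptotic theory of geometric and adaptive $k$-means clustering. Preprint, 2022.
- W. Kendall. Convexity and the hemisphere. *J. London Math. Soc.*, 1991.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.
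- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- A. Novikoff. On convergence proofs on perceptrons. *Symp. Math. Theory of Automata*, 1962.
- *Optimal Rates for Learning $k$-Means*. arXiv:2612.45100.
- C. Schötz. Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501, 2026.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338, 2003.
- N. Tripuraneni, N. Flammarion, F. Bach and M. I. Jordan. Averaging stochastic gradient descent on Riemannian manifolds. *COLT*, 2018.

## A Appendices

Appendix B derives the two theorems from the results of Appendix C, which follows the order of Section 5. Appendix D treats the applications. In the proofs of the upper bounds, $\lesssim$ hides absolute constants.

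## B Proofs for Section 2

**Proof of Theorem 1.** We first check that the estimator is well defined. By Lemma 5, both the empirical and the population infimum can be taken over $B^k$.

Fix an ordered countable dense subset of $B$. In Step 1, take the first suitable codebook with centers in this set. In Step 2, repeatedly take the first point of the set that improves a center by at least $\eta/2$. This terminates, because distances are nonnegative. It does not increase the empirical risk, and by density it leaves no center $\eta$-improvable. Step 3 terminates by Lemma 6. All these choices are measurable.

If $\varepsilon>1/2$, the excess risk is at most $\pi/2$ and the claim follows. Otherwise Steps 1–3 give
$$P_nf_{\widetilde C}\le P_nf_C+\eta+\eta^2$$
for every fixed $C\in B^k$. Take expectations, add inequality (6) of Appendix C.2, and take the infimum over $C$. ∎

**Proof of Theorem 2.** The lower bounds are proved in Appendix C.3. The upper bound in (i) follows from Theorem 1 and the trivial bound $\pi$.

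For (ii), put $\gamma=(k\log k/n)^{1/3}$. We may assume $\gamma\le1$. Move each observation $x$ toward $o$ by the distance $\min\{\gamma,d(x,o)\}$. The new observations lie in the ball of radius $\pi/2-\gamma$, and the risk of each codebook in $B^k$ changes by at most $\gamma$.

Apply Theorem 1 to the new observations, with $q=\sin\gamma$. By Lemma 5, the expected excess risk for the original distribution is at most
$$
2\gamma+K\log^2\!\Big(\frac e{\sin\gamma}\Big)\sqrt{\frac{k\log k}{n\sin\gamma}}\lesssim\gamma\log^2(en).\qquad∎
$$

## C Proofs for Section 5

### C.1 Proofs in Section 5.1

**Proof of (2).** For perimeter less than $2\pi$, this is the CAT(1) comparison, since (2) is an equality on the sphere.

Otherwise let $\alpha=\bar d(z,\gamma(0))$ and $\beta=\bar d(z,\gamma(\ell))$. Then $\alpha+\beta+\ell\ge2\pi$; if either distance was truncated, this follows from the triangle inequality. Hence $\cos\beta\le\cos(\alpha+\ell)$, and the right side of (2) is at most $\cos(\alpha+t)$.

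If $\alpha+t\le\pi$, the triangle inequality now gives (2). The case $\beta+\ell-t\le\pi$ is symmetric. In the remaining case $\cos\alpha\le-\cos t$ and $\cos\beta\le-\cos(\ell-t)$, so the right side is at most $-1$. ∎

**Lemma 5.** *Let $\rho\le\pi/2$. For every $c\in\mathcal M$ there is $c'\in B$ such that $d(x,c')\le d(x,c)$ for all $x\in B$.*

*Proof.* Let $\psi=d(o,c)$. Take $c'=c$ if $\psi\le\rho$, and $c'=o$ if $\psi\ge2\rho$. Otherwise let $c'$ be the point of $[o,c]$ at distance $t=2\rho-\psi$ from $o$.

Fix $x\in B$, and put $a=d(o,x)$ and $g=\cos\bar d(x,c)$. By (2), it suffices to show that $\sin(\psi-t)\cos a\ge(\sin\psi-\sin t)g$. After division by $2\sin(\psi-\rho)$, this reads $\cos(\psi-\rho)\cos a\ge g\cos\rho$. It holds because $g\le\cos(\psi-a)$ and
$$
\cos(\psi-\rho)\cos a-\cos(\psi-a)\cos\rho=\sin\psi\,\sin(\rho-a)\ge0.\qquad∎
$$

For the rest of C.1 and in C.2, let $\rho<\pi/2$. All distances within $B$ are then less than $\pi$.

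**Lemma 6.** *Let $A\subset B$ be finite and nonempty, $c\in B$ and $0<\eta\le1$. Averaging toward $c$ over $A$ stops with a list of length at most*
$$T(\eta)=\Big\lfloor\frac4{q\eta}\log\frac9\eta\Big\rfloor.$$

*Proof.* Put $s=\eta/2$, $u_t=1-\cos d(y_t,c)$ and $v_t=\cos d(y_t,o)$. Convexity of $B$ gives $v_t\in[q,1]$.

Consider step $t$. Write $\ell=d(y_{t-1},x_t)$ and $r=d(x_t,c)$, so that $\ell>r+\eta$. The coefficients in (2) are $a=\sin(\ell-s)/\sin\ell$ and $b=\sin s/\sin\ell$. They satisfy $a+b\cos\ell=\cos s$ and $b\ge\sin s$.

Since $r<\ell-\eta$ and $\cot\ell\le\cot\eta$,
$$
\frac{\cos r-\cos\ell}{\sin\ell}\ge\sin\eta-(1-\cos\eta)\cot\ell\ge\frac{1-\cos\eta}{\sin\eta}=\tan s.
$$
Applying (2) with $z=c$ gives
$$
u_t\le au_{t-1}+1-a-b\cos r\le au_{t-1}+1-\cos s-\sin s\tan s\le au_{t-1}-\frac{s^2}2.
$$
Applying (2) with $z=o$ gives $v_t\ge av_{t-1}+\theta$, where $\theta=q\sin s$. As $v_t\le1$, this implies $av_{t-1}\le(1-\theta)v_t$. The potential $w_t=u_t/v_t$ therefore satisfies
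$$
0\le w_t\le(1-\theta)w_{t-1}-\frac{s^2}{2},\qquad w_0\le\frac2q.
$$
It follows that $s^2/(2\theta)\le e^{-\theta t}\big(2/q+s^2/(2\theta)\big)$. Using $q\eta/3\le\theta\le qs$, we obtain
$$t\le\frac3{q\eta}\log\Big(1+\frac8\eta\Big).$$
Hence $t+1\le T(\eta)$. ∎

**Lemma 7.** *Suppose that $c\in B$ is not $\eta$-improvable on $A\subset B$. If $y\in B$ satisfies $d(x,y)\le d(x,c)+\eta$ for all $x\in A$, then $d(y,c)\le4\sqrt{\eta/q}$.*

*Proof.* Let $\sigma=d(y,c)>0$, let $m$ be the midpoint of $[y,c]$, and put $\alpha=\cos(\sigma/2)$. By (2), every $x\in A$ satisfies
$$\alpha\cos d(x,m)\ge\cos d(x,c)-\eta/2.$$
Choose $b\in[m,o]$ so that the coefficient of $m$ in (2) equals $\alpha$. The coefficient of $o$ is then at least $1-\alpha$. If $m=o$, take $b=o$. In both cases,
$$
\cos d(x,b)\ge\cos d(x,c)-\eta/2+q(1-\alpha)\qquad\text{for all }x\in A.
$$
If $q(1-\alpha)\ge3\eta/2$, then $d(x,b)\le d(x,c)-\eta$ on $A$, contrary to the hypothesis. Thus $\sigma^2/\pi^2\le1-\alpha<3\eta/(2q)$, which proves the claim. ∎

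### C.2 Proofs in Section 5.2

**Lemma 8.** *Let $J$ be a finite set. For $j\in J$, let $g_j$ be a continuous function on $B$ determined measurably by $(X_i)_{i\in I_j}$, where $I_j$ is a fixed set of at most $m$ indices. For $\lambda>0$, put*
$$
Z_j=(Pg_j-P_ng_j-\lambda P_ng_j^2)\,\mathbf 1\{\lambda\|g_j\|_\infty\le1/2\}.
$$
*Then $\mathbb E\max_j(Z_j)_+\le(\log|J|+m+1)/(\lambda n)$.*

*Proof.* Condition on $(X_i)_{i\in I_j}$, and suppose that the indicator equals one. Then $e^{\lambda nZ_j}$ is the product over $i$ of
$$\exp\big(\lambda Pg_j-\lambda g_j(X_i)-\lambda^2g_j(X_i)^2\big).$$
Each factor with $i\in I_j$ is at most $e$. The other factors are independent. Their means are at most $e^{\lambda Pg_j}(1-\lambda Pg_j)\le1$, because $e^{-y-y^2}\le1-y$ for $|y|\le1/2$.

Hence $\mathbb Ee^{\lambda nZ_j}\le e^m$. By Jensen's inequality, $\lambda n\,\mathbb E\max_j(Z_j)_+\le\log(1+|J|e^m)$. ∎

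**The chain.** Assume $\varepsilon\le1/2$, and write the tolerance of the estimator as $2^{-L}$. Let $\widehat C$ be the codebook after Step 2. For $0\le l\le L$, put
$$
\eta_l=2^{-l},\quad\beta_l=\min\{1,\sqrt{\eta_l/q}\},\quad T_l=T(\eta_l),\quad Q_l=\frac k{q\eta_l},\quad N_l=\lceil Q_l^8\rceil.
$$
Call a level $l\ge1$ *coarse* if $N_l<n$, and *fine* otherwise. Level $L$ is fine, since $n\le4Q_L^2$ and $Q_L\ge4$.

Let $U=(U_1,U_2,\dots)$ be independent uniform indices in $\{1,\dots,n\}$, independent of the sample. At a coarse level let $A_l=(X_{U_1},\dots,X_{U_{N_l}})$. At a fine level let $A_l$ be the whole sample.

Set $C^0=(o,\dots,o)$. For $l\ge1$, define the $j$th center $c_j^l$ of $C^l$ as follows.

- If $\hat c_j$ is $\eta_l$-improvable on $A_l$, average over $A_l$ toward an improvement, with tolerance $\eta_l$. Put $\tau_j^l=0$.
- Otherwise, average over $A_l$ toward $\hat c_j$, with tolerance $\eta_l$. Put $\tau_j^l=\eta_l$. By Lemma 7, $d(c_j^l,\hat c_j)\le4\beta_l$.

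In both cases,
$$
d(x,c_j^l)\le d(x,\hat c_j)+\tau_j^l\qquad\text{for all }x\in A_l. \tag{3}
$$
At fine levels only the second case occurs. In particular, $C^L=\widetilde C$.

**Lemma 9.** *For every sample, with probability at least $1/2$ over $U$,*
$$P_n(f_{C^l}-f_{\widehat C})^2\le50\beta_l\eta_l\qquad\text{for all }0\le l\le L.$$

*Proof.* We first show that, with probability at least $1/2$, each inequality (3) fails on at most a fraction $\eta_l^2/k$ of the full sample. Only coarse levels need an argument.

Fix such a level and drop the subscript $l$. Fix also a center $j$, a value $\tau\in\{0,\eta\}$, and a list of at most $T$ positions in $\{1,\dots,N\}$. The draws at these positions determine an average. If this average violates (3) on more than a fraction $\eta^2/k$ of the sample, the remaining draws miss all violations with probability at most $e^{-(N-T)\eta^2/k}$.

We have $Q\ge4$, $k\le Q$, $T\le2Q^2$, $\eta^2/k\ge Q^{-2}$ and $N+1\le Q^9$. A union bound shows that the failure probability at this level is at most
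$$
2k(N+1)^Te^{-(N-T)\eta^2/k}\le2Q\exp(18Q^2\log Q-Q^6+2)\le e^{-Q}.
$$
Since $Q_l\ge2^{l+1}$, these probabilities sum to less than $1/2$.

Now work on the good event. The case $l=0$ holds because $\pi^2\le50$, so fix $l\ge1$. Let $C'$ have center $c_j^l$ where $\tau_j^l=0$, and center $\hat c_j$ elsewhere. Put
$$g=f_{C^l}-f_{\widehat C},\qquad g'=f_{C'}-f_{\widehat C}.$$
Both functions are bounded by $\pi$ in absolute value. Both have empirical mean at least $-\eta_L^2\ge-\eta^2$. Outside a set of empirical mass at most $\eta^2$, we have $g\le\eta$ and $g'\le0$.

The identity $|g|=2g_+-g$ now gives
$$P_n|g'|\le8\eta^2,\qquad P_n|g|\le2\eta+8\eta^2\le6\eta.$$
Finally, $\|g-g'\|_\infty\le4\beta$, so $g^2\le4\beta|g|+\pi|g'|$. Since $\eta\le\beta$, we get $P_ng^2\le(24+8\pi)\beta\eta\le50\beta\eta$. ∎

**Summing the levels.** Let $\Delta_l=f_{C^l}-f_{C^{l-1}}$. On the event of Lemma 9, $P_n\Delta_l^2\le400\beta_l\eta_l$.

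We also have $\|\Delta_l\|_\infty\le D_l$, where $D_l=\pi$ if $l\ge2$ and level $l-1$ is coarse, and $D_l=10\beta_l$ otherwise. For $l=1$, this uses $\pi\le10\beta_1$.

Given $U$, the function $\Delta_l$ is specified by at most $2k$ lists of length at most $T_l$. Each list is drawn from a fixed collection of at most $N_l$ sample indices. Apply Lemma 8, conditionally on $U$, to all functions specified in this way. Its numerator is at most
$$H_l=2kT_l\big(1+\log(N_l+1)\big)+1.$$
With $\Lambda=\log(e/q)$, we have $kT_l\lesssim lQ_l$ and $\log Q_l\lesssim(l+\Lambda)\log k$. Therefore
$$
H_l\lesssim Q_l^2\qquad\text{and}\qquad\frac{H_l}n\lesssim\frac{\varepsilon^2(l+\Lambda)^2}{\eta_l}. \tag{4}
$$

Take $\lambda_l=\min\{1/(2D_l),\sqrt{H_l/(n\beta_l\eta_l)}\}$. Let $W\ge0$ be the sum over $l$ of the maxima in Lemma 8. On the event of Lemma 9,
$$
(P-P_n)(f_{\widetilde C}-f_{C^0})-400\sum_l\lambda_l\beta_l\eta_l\le W.
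$$
The left side does not depend on $U$. It is therefore at most $2\mathbb E_UW$ for every sample. Since $C^0$ is deterministic, taking expectations gives
$$
\mathbb E(P-P_n)f_{\widetilde C}\lesssim\sum_{l=1}^L\sqrt{\frac{\beta_l\eta_lH_l}n}+\sum_{l=1}^L\frac{D_lH_l}n. \tag{5}
$$

The numbers $\beta_l$ are at most one and decay geometrically for $l\ge\log_2(1/q)$. By (4), the first sum in (5) is at most a constant times
$$\varepsilon\sum_l\sqrt{\beta_l}\,(l+\Lambda)\lesssim\varepsilon\Lambda^2.$$
In the second sum, the terms with $D_l=10\beta_l$ contribute at most a constant times
$$\varepsilon\,\sup_l\beta_l(l+\Lambda)^2\,\sum_{l\le L}\frac\varepsilon{\eta_l}\lesssim\varepsilon\Lambda^2.$$
The remaining terms have $Q_l\le2n^{1/8}$. They contribute $O(\sum_lQ_l^2/n)=O(n^{-3/4})$, which is $O(\varepsilon)$. We conclude that
$$
\mathbb E(P-P_n)f_{\widetilde C}\lesssim\varepsilon\log^2(e/q). \tag{6}
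$$

### C.3 Proofs in Section 5.3

Throughout this section $f_C(x)=\min_jh(d(x,c_j))$, with $h$ as in Theorem 2. Constants may depend on $h$ and $\rho$.

For a radius $R\le\rho$ with $h'(R)>0$, monotonicity gives
$$a=\inf_{0<t\le R}\frac{h(R+t)-h(R)}t>0.$$
Fix an integer $A\ge\max\{2^{15},1+2/a\}$. For a distribution $\nu$, define the gain of a point $c$ by
$$G(c)=\int\big(h(R)-h(d(x,c))\big)_+\,d\nu(x).$$

**Lemma 10.** *Suppose that every point of $\mathcal M$ is within distance $R$ of $o$, and that $\nu$ is supported at distance exactly $R$. Suppose also that for each $c$ we have $d(x,c)\ge R+d(o,c)/2$ outside a set of $\nu$-mass at most $1/(Ak)$. If $c_k$ is a center of $C$ nearest to $o$, then*
$$\nu f_C\ge h(R)-\sum_{j<k}G(c_j).$$

*Proof.* Let $t=d(o,c_k)$. Outside the union of the $k$ exceptional sets, the loss is at least $h(R)+at/2$. Thus
$$\nu f_C\ge h(R)-\sum_{j\le k}G(c_j)+\Big(1-\frac1A\Big)\frac{at}2.$$
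The triangle inequality gives $G(c_k)\le t/(Ak)$. By the choice of $A$, this is at most the last term. ∎

#### C.3.1 Radius less than $\pi/2$

Take $R=\min\{\rho,1\}$, $m=\lceil(\log_2k)/9\rceil$ and $N=Akm$.

**Lemma 11.** *There is a family of $m$-subsets of $\{1,\dots,N\}$, called hyperedges, with two properties. Distinct hyperedges share at most one point, and every set of at least $N/4$ points contains a hyperedge.*

*Proof.* Draw $16N8^m$ independent uniform $m$-subsets. A fixed set of at least $N/4$ points contains each draw with probability at least $8^{-m}$. By the Chernoff bound, with probability at least $1-2^Ne^{-2N}>1/2$, every such set contains at least $8N$ draws.

Two draws share two or more points with probability at most $m^4/(2N^2)$. The expected number of such pairs is at most
$$64\cdot64^mm^4\le64m\cdot512^m\le2^{15}km\le N.$$
With probability at least $1/2$, there are at most $2N$ of them. Choose an outcome where both events occur. Delete one draw from each such pair, and discard repetitions. ∎

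**The space.** Form the incidence graph of points and hyperedges, with every edge of length $\pi/3$. It has no cycle with fewer than six edges, so it is CAT(1). Let $\mathcal M$ be the ball of radius $R$ about the apex $o$ of its Euclidean cone. This is a compact two-dimensional Hadamard space. Put $x_v=(R,v)$ for $1\le v\le N$, and let $\nu$ be uniform on these points.

Consider $c=(t,u)$, where $u$ lies on the graph edge between a point $v$ and a hyperedge $e$, at distance $s$ from $v$. The other points of $e$ are at angle $2\pi/3-s$ from $u$. Each point $v'\notin e$ is at angle at least $2\pi/3$, so
$$d(x_{v'},c)^2\ge R^2+t^2+Rt\ge(R+t/2)^2.$$
If $u$ is an isolated vertex, the same bound holds for all other points. Since $m/N=1/(Ak)$, Lemma 10 applies.

These distances do not depend on which hyperedge is used. A center over an isolated vertex has the same gain as one at the same radius over a point of a hyperedge. The maximal gain $G^*$ is therefore attained over every hyperedge.

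The point $(R/2,e)$ is at distance $\sqrt3R/2$ from all $x_v$ with $v\in e$. Hence
$$G^*\ge\frac b{Ak},\qquad b=h(R)-h(\sqrt3R/2)>0.$$
Let $P_0=(\nu+\delta_o)/2$, where $\delta_o$ is the point mass at $o$. By Lemma 10, every codebook has $P_0$-risk at least
$$r_0=\tfrac12\big(h(R)-(k-1)G^*+h(0)\big).$$
Equality holds for $o$ together with maximizers of $G$ over any $k-1$ disjoint hyperedges.

**The distributions.** Let $0<\delta\le1/2$, and let $\sigma$ be uniform on $\{\pm1\}^N$. Let $P_\sigma$ give mass $(1+\delta\sigma_v)/(2N)$ to $x_v$, and the remaining mass to $o$. Then
$$
P_\sigma f_C=P_0f_C+\frac\delta{2N}\sum_v\sigma_vF_v(C),\qquad F_v(C)=f_C(x_v)-f_C(o)\in[-1,1]. \tag{7}
$$
Flipping one sign changes $P_\sigma$ by at most $8\delta^2/N$ in $\chi^2$-divergence. By Pinsker's inequality, it changes the law of the sample by at most $2\delta\sqrt{n/N}$ in total variation. For every estimator, this also bounds $|\mathbb E\sigma_vF_v(\widehat C)|$. Therefore
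$$\mathbb EP_\sigma f_{\widehat C}\ge r_0-\delta^2\sqrt{n/N}.$$

With probability at least $1-e^{-N/18}\ge3/4$, at least $N/3$ signs are positive. As $N/3-km\ge N/4$, Lemma 11 then lets us choose $k-1$ disjoint hyperedges greedily among the positive points. On the complementary event, choose any $k-1$ disjoint hyperedges. Let $C_\sigma$ be the corresponding $P_0$-optimal codebook.

We have $F_v(C_\sigma)=h(R)-h(0)-g_v$. The numbers $g_v$ are nonnegative, vanish off the chosen hyperedges, and have average $(k-1)G^*$. By (7),
$$\mathbb EP_\sigma f_{C_\sigma}\le r_0-\frac{\delta(k-1)G^*}4\le r_0-\frac{\delta b}{8A}.$$
Choose $\delta=\min\{1/2,\ b\sqrt{N/n}/(16A)\}$. The average excess risk is then at least $\delta b/(16A)$. Since $N\ge k\log k$, this proves the lower bound in (i). ∎

#### C.3.2 Radius $\pi/2$

Let $s\ge16$ be an integer, to be chosen below. By the Gilbert–Varshamov bound, there is a code $\mathcal C\subset\{\pm1\}^s$ with at least $e^{s/8}$ words and pairwise Hamming distances at least $s/4$.

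Let $S$ be the unit sphere of $\mathbb R^2\oplus\mathbb R^s$, and let $e_1,e_2$ be the standard basis of the first summand. For $\sigma\in\{\pm1\}^s$, put
$$w_\sigma=(e_1+e_2+\sigma/\sqrt s)/\sqrt3.$$
For each nonempty $\Sigma\subset\mathcal C$, let $K_\Sigma$ be the spherical convex hull of $\{w_\sigma:\sigma\in\Sigma\}$. It is a compact convex subset of an open hemisphere. Glue a new copy $S_\Sigma$ of $S$ to $S$ along $K_\Sigma$. The resulting space $Y$ is CAT(1). The map $\Phi:Y\to S$ that identifies all the copies is $1$-Lipschitz. Let $y_\Sigma$ be the copy of $e_1$ in $S_\Sigma$.

Put $Z=2\sqrt s+2$. For $\sigma\in\mathcal C$, define a distribution $\mu_\sigma$ on $Y$ with the following masses:

- mass $1/(Z\sqrt s)$ at each of the $2s$ signed basis vectors of $\mathbb R^s$ in $S$;
- mass $1/Z$ at $e_2\in S$;
- mass $1/Z$ spread uniformly over the points $y_\Sigma$ with $\sigma\in\Sigma$.

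Define $\Gamma_\sigma(u)=Z\int(\cos\bar d(x,u))_+\,d\mu_\sigma(x)$.

**Lemma 12.** *We have $\Gamma_\sigma(u)\le\sqrt3=\Gamma_\sigma(w_\sigma)$ for all $u\in Y$. Moreover, there are an absolute constant $c_0>0$ and a measurable map $g:Y\to\mathcal C$ such that $\Gamma_\sigma(u)\le\sqrt3-c_0$ whenever $g(u)\ne\sigma$.*

*Proof.* Write $v=\Phi(u)=(v_1,v_2,v')$. Since $\Phi$ is $1$-Lipschitz,
$$\Gamma_\sigma(u)\le(v_1)_++(v_2)_++\|v'\|_1/\sqrt s\le\sqrt3. \tag{8}$$
Equality holds at $w_\sigma$, because this point lies in $K_\Sigma$ whenever $\sigma\in\Sigma$.

Let $\tau\in\{\pm1\}^s$ be the sign vector of $v'$, and let $g(u)$ be a codeword nearest to $\tau$. Break ties by fixed rules. Every other codeword $\sigma'$ is at Hamming distance at least $s/8$ from $\tau$, so $\langle\sigma',\tau\rangle\le3s/4$.

Suppose $g(u)\notin\Sigma$. For $z\in K_\Sigma$, put $\lambda=z_1=z_2$ and $z_\tau=\langle z,\tau/\sqrt s\rangle$. Then
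$$\lambda\ge1/\sqrt3,\qquad z_\tau\le3\lambda/4,\qquad2\lambda^2+z_\tau^2\le1.$$
These conditions define a compact set of pairs $(\lambda,z_\tau)$ that does not depend on $s$. On that set,
$$d(e_1,z)+d(z,w_\tau)=\arccos\lambda+\arccos\frac{2\lambda+z_\tau}{\sqrt3}$$
is continuous. It is strictly larger than $d(e_1,w_\tau)$, because every point of the arc $[e_1,w_\tau]$ has $z_\tau=z_2$. The difference is therefore at least $3\zeta$ for an absolute constant $\zeta\in(0,1/10]$.

Now let $\sigma\ne g(u)$. If $v_1\le0$ or $v_2\le0$, the middle expression in (8) is at most $\sqrt2$. Otherwise it equals $\sqrt3\cos d(v,w_\tau)$. It remains to treat the case $d(v,w_\tau)\le\zeta$.

Draw $\Sigma$ uniformly among the sets containing $\sigma$. With probability at least $1/2-2^{1-|\mathcal C|}\ge1/4$, we have both $g(u)\notin\Sigma$ and $u\notin S_\Sigma\setminus K_\Sigma$. Every path from $y_\Sigma$ to $u$ then meets $K_\Sigma$, so
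$$
d(y_\Sigma,u)\ge\min_{z\in K_\Sigma}\big[d(e_1,z)+d(z,v)\big]\ge d(e_1,w_\tau)+2\zeta\ge d(e_1,v)+\zeta.
$$
Here $d(e_1,v)\in[0.85,1.06]$. It follows that $(\cos\bar d(y_\Sigma,u))_+\le v_1-\zeta/2$. Thus (8) improves by at least $\zeta/8$. ∎

**The space.** Take $R=\pi/2$, and put $\omega=c_0/10$ and $h_1=h'(\pi/2)$. Choose $\xi\in(0,1)$, depending only on $h$, such that
$$
(1-\omega)h_1y\le h(\pi/2)-h(\arccos y)\le(1+\omega)h_1y\qquad\text{for }0\le y\le\xi. \tag{9}
$$
Let $E$ be a finite set with pairwise distances $\pi$, large enough that $\pi/(2|E|)\le\omega h_1\xi/Z$. Let $\mathcal M$ be the join of $\{o\}$ with the disjoint union of $Ak$ copies of $Y*E$. It is CAT(1), and all its points are within distance $\pi/2$ of $o$. The join with $E$ keeps the relevant cosines in the range of (9).

Draw independent uniform codewords $\sigma_1,\dots,\sigma_{Ak}$. To sample from $\nu$, first choose a copy $i$ uniformly. Then draw $x\sim\mu_{\sigma_i}$ and a uniform $e\in E$. Return the point $(\arccos\xi,x,e)$ of copy $i$, which is at distance $\pi/2$ from $o$.

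A center at distance $t$ from $o$ lies over one copy. It is at distance $\pi/2+t$ from the data in all other copies, so Lemma 10 applies.

Suppose that a center $c$ lies over the point $(\theta,u,e')$ of copy $i$. Any undetermined coordinates are assigned by a fixed rule. For data in that copy with $e\ne e'$, the join formula bounds the cosine of the distance to $c$ by $\xi(\cos\bar d(x,u))_+$. The data with $e=e'$ form a fraction $1/|E|$ of the copy and gain at most $\pi/2$ each. With $\kappa_0=h_1\xi/(AkZ)$, inequality (9) gives
$$G(c)\le\kappa_0\big[(1+\omega)\Gamma_{\sigma_i}(u)+\omega\big].$$
On the other hand, the codebook consisting of $o$ and the points $w_{\sigma_i}$ in $k-1$ different copies has risk at most
$$h(\pi/2)-(k-1)\kappa_0(1-\omega)\sqrt3.$$

Order the centers of any estimator as in Lemma 10, and let $(i_j,u_j)$ be the copy and the $Y$-coordinate of its $j$th center. Since $2\sqrt3+1\le5$, Lemmas 10 and 12 give
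$$
\mathcal E(\widehat C)\ge\kappa_0\sum_{j<k}\big(c_0\mathbf 1\{g(u_j)\ne\sigma_{i_j}\}-5\omega\big). \tag{10}
$$

**Information.** Fix a copy $i$ and the codewords of all other copies. Consider the reference distribution in which the sets $\Sigma$ of copy $i$ are uniform among all nonempty subsets of $\mathcal C$. It does not depend on $\sigma_i$.

Let $n_i$ count the observations in copy $i$ that come from points $y_\Sigma$. The likelihood ratio of the sample with respect to the reference distribution is at most $2^{n_i}$. Averaging over $\sigma_i$, we see that any guess of $\sigma_i$ is correct with probability at most
$$
\frac{\mathbb E_{\rm ref}2^{n_i}}{|\mathcal C|}=\frac1{|\mathcal C|}\Big(1+\frac1{AkZ}\Big)^n\le\exp\Big(\frac n{k\sqrt s}-\frac s8\Big).
$$
Choose $s=\lceil K_h(\log k+(n/k)^{2/3})\rceil$, with $K_h$ sufficiently large. A union bound over the $Ak$ copies gives $\mathbb P(g(u_j)=\sigma_{i_j})\le1/4$ for each $j$. By (10),
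$$\mathbb E\,\mathcal E(\widehat C)\ge(k-1)\kappa_0c_0/4\gtrsim s^{-1/2}.$$
For $n\ge k\log^{3/2}k$, this is of order $(k/n)^{1/3}$. For smaller $n$, the construction of C.3.1 with $R=1$ gives
$$\min\{1,\sqrt{k\log k/n}\}\gtrsim\min\{1,(k/n)^{1/3}\}.$$
This proves the lower bound in (ii). ∎

#### C.3.3 Radius greater than $\pi/2$

Let $\rho'=\min\{\rho,\pi\}$ and $N\ge8n$, and let $V$ be a set of $20kN$ points. Form a complete bipartite metric graph with $V$ on one side. The other side consists of $o$ and one vertex for each $N$-subset $S\subset V$. An edge $(v,S)$ has length $\pi/2$ if $v\in S$, and all other edges have length $\rho'$. Every cycle has length at least $2\pi$, so the graph is CAT(1). Also $V\subset B$.

Let $P$ be uniform on a uniformly random $N$-subset $S$. The optimal risk is at most $h(\pi/2)$.

A center on an edge $(v,w)$ is at least as far from each $v'\ne v$ as the length of the edge $(v',w)$. Hence a codebook is at distance less than $\pi/2$ from at most $k$ points of $V$. It is at distance less than $\rho'$ from a set $V'$ of at most $2kN$ points.

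A fresh observation repeats an earlier one with probability at most $1/8$. Otherwise, given the sample, it is uniform on the unobserved points of $V$. It therefore lies in $V'$ with probability at most $1/8+2/19\le1/4$. The average excess risk of any estimator is thus at least
$$
\frac34\big(h(\rho')-h(\pi/2)\big)-\frac kN\big(h(\pi/2)-h(0)\big).
$$
Taking $N$ large proves (iii). ∎

## D Proofs in Section 6

**Proof of Proposition 3.** Divide the metric by $2r$. The space remains CAT(0), and hence CAT(1). The data lie in a ball of radius $1/2$, and $\min_jt_j^p/p$ satisfies Assumption 2. Apply Theorem 1 and undo the scaling. The space of C.3.1 is a Hadamard space, which gives the lower bound. ∎

**Failure of uniform convergence.** Take the Euclidean cone over the graph of C.3.3 with $\rho'=\pi$. Let $P$ be uniform on $\{(1,v):v\in V\}$. Given a sample, choose an $N$-subset $S$ containing it, and put every center at $(1,S)$. The empirical $k$-means risk is $2$. The population risk is $4-2N/|V|\ge3.9$.

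**Proof of Proposition 4.** Take $L=\lceil\log_2(2n)\rceil$, and define $\eta_l$, $\beta_l$ and $C^0$ as in C.2. For $C\in\mathcal U$ and $l\ge1$, obtain $C^l$ by averaging toward the centers of $C$ over the whole sample, with tolerance $\eta_l$.

By Lemma 7, the increments are bounded by $D_l=10\beta_l$, and $\|f_C-f_{C^L}\|_\infty\le4/\sqrt{qn}$. By Lemma 6, the numerator in Lemma 8 for all possible increments at level $l$ is at most some
$$H_l\lesssim\frac{kl\log(en)}{q\eta_l}.$$
If $H_l\le n$, apply Lemma 8 with $\lambda=\sqrt{H_l/n}/(2D_l)$. If $H_l>n$, bound the deviation by $2D_l$. In both cases, the expected maximal deviation at level $l$ is at most a constant times
$$D_l\sqrt{\frac{H_l}n}\lesssim\frac1q\sqrt{\frac{kl\log(en)}n}.$$
These maxima are over finite families, so they give a measurable upper bound on the supremum over $\mathcal U$. Summing over $l\le L$ proves the claim. ∎
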